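\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\vr{\mathbf}
\def\mt{\mathbf}
\def\Remp{R_{\mathrm{emp}}}
\def\Rf{R_{\mathrm{free}}}
\def\tr{\mathrm{tr}}
\def\FI{\mathcal{I}}
\def\eqd{\stackrel{d}{=}}
\def\endofproof{\hfill$\Box$}

\title{Free Mutual Information is the Optimal Rate of Large MIMO Channels with Unknown Noise Covariance, for Unitary Codes and Rayleigh Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the real valued MIMO individual channel with $t$ inputs, $r\ge t$ outputs and block length $n\ge t+r$, when $t$ and $r$ need not be small compared with $n$. We give an achievable rate function, an empirical free mutual information, and prove converses for it. The converses hold for all unitary codes and all decoders, and use only Gaussian channels whose gain and noise covariance are arbitrary apart from a constraint on the SNR matrix. If this matrix has a Rayleigh type law, as in Kronecker correlated Rayleigh fading with any noise covariance, then decoding from the output subspace is exactly minimax at every such block length. At bounded SNR the rate function is optimal within $O(t\log n)$ nats per block for Rayleigh type spectra, and within $O(t^2\log n)$ nats for every spectrum. When $t$ and $r$ grow in proportion to $n$, with $(t+r)/n$ bounded away from one, the compound capacity of unitary codes for Rayleigh spectra equals the free mutual information, with a strong converse. For a flat spectrum and $t=r$ the capacity is strictly larger.
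\end{abstract}

\section{Introduction}
In the individual channel model of Lomnitz and Feder \cite{LF11}, the output may depend on the input in any way. The encoder and decoder share randomness, the input distribution is fixed, and the rate is a function of the sequences that actually occurred. For an $n\times t$ input $\mt X$ and an $n\times r$ output $\mt Y$, they showed in \cite{LF10} that
\begin{equation}
\Remp(\mt X,\mt Y)=\frac12\log\frac{|\mt X^T\mt X|\,|\mt Y^T\mt Y|}{\left|[\mt X\,\mt Y]^T[\mt X\,\mt Y]\right|}
\end{equation}
is achievable up to a factor $\gamma<1-\frac{t+r-1}{n}$ and an overhead of roughly $\frac{tr}{2}\log\frac{en}{r}$ nats per block. For fixed $t,r$ both losses become negligible. With large arrays and short blocks they are of the order of the rate itself, and the question is how much of them is unavoidable.

A converse against an adversary who sees the codeword and selects $\mt Y$ appears in \cite{LF12}. It leaves open whether a better decoder exists for ordinary channels. We therefore prove converses that use only the Gaussian channels
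\begin{equation}\label{eq:channel}
\mt Y=\mt X\mt H+\mt Z\Sigma^{1/2},\qquad \Omega=\mt H\Sigma^{-1}\mt H^T ,
\end{equation}
chosen independently of the message, the common randomness and the noise. Here $\mt Z$ is standard Gaussian, $\Sigma$ is positive definite, and we call $\Omega$ the \textit{SNR matrix}. A receiver that knows the channel obtains $\frac12\log|\mt I+\Omega|$ from a white Gaussian input. Our receiver knows nothing about $(\mt H,\Sigma)$ beyond the law or the spectrum of $\Omega$. In keeping with the individual model we fix the input covariance: the converses concern \textit{unitary codes} \cite{HM}, in which every codeword satisfies $\mt X^T\mt X=n\mt I$.

The main result is that when $\Omega$ has a Rayleigh type law (defined in Section~\ref{sec:origin}), the channel can be chosen so that $\mt Y$ carries, to any desired accuracy, no information beyond its column space. This yields a converse at finite $n$ for a new rate function $\Rf$. For $t,r$ proportional to $n$ and Rayleigh spectra, it yields the exact compound capacity of unitary codes, which is the free mutual information of the input and output subspaces.

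One might expect this to follow from symmetry, since $\mt Y\mapsto\mt Y\mt G$ preserves $\Omega$ for every invertible $\mt G$. However, for $r\ge2$ the group of these matrices is not amenable, so the Hunt--Stein theorem \cite[Sec.~8.5]{LR} does not apply. In fact the capacity formula is false for a flat spectrum with $t=r$, where a decoder that uses the order of the antennas gains order $n^2$ nats.

Noncoherent MIMO capacity was studied for white noise of known power in \cite{HM,ZT}. Decoding by the angle between subspaces is used for fixed $t,r$ in \cite{YDKP}, and universal error exponents with unknown noise covariance are obtained in \cite{EF}. The work closest to our method is in statistics. Giri, Kiefer and Stein \cite{GKS} reduced the minimax problem for Hotelling's test to the triangular group and searched for a prior that restores the full symmetry. They found one for $t=1$, $r=2$, $n=3$; see also \cite{Sh}. We use their reduction. Kiefer and Schwartz \cite{KS} gave priors under which several invariant tests are Bayes, without prescribing the law of $\Omega$. The same obstacle arises for e-values \cite{PLHG}, where Lindon \cite{Li} gives a form of Stein's example in which triangular invariance beats full invariance. The new ingredient here is Lemma~\ref{lem:key}, an explicit prior for all $t\le r\le n-t$ which serves all codes and decoders at once.

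Section~\ref{sec:origin} introduces the rate function and Section~\ref{sec:main} presents the results. The remaining proofs are in Sections~\ref{sec:key}--\ref{sec:large}, and Section~\ref{sec:comments} contains comments.

Throughout, $t\le r$, $n\ge t+r$, and logarithms are natural. We write $|\cdot|$ for the determinant, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mt P_Y$ for the projection on the column space of $\mt Y$. A standard Gaussian matrix has i.i.d.\ $\mathcal N(0,1)$ entries. A \textit{frame} is a matrix with orthonormal columns, and for a unitary codeword $\Phi$ denotes the frame $\mt X/\sqrt n$.

\section{Origin of the rate function}\label{sec:origin}
Let $\vr d=(d_1,\dots,d_t)$ be the squared cosines of the principal angles between the column spaces of $\mt X$ and $\mt Y$. For a unitary codeword these are the eigenvalues of $\mt D=\Phi^T\mt P_Y\Phi$. We have $\Remp=-\frac12\sum_i\log(1-d_i)$. If $\mt Y$ has rank below $r$, we first enlarge its column space to dimension $r$ by a fixed rule depending only on $\mt Y$.

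Let $\alpha(dx)=dx/(\pi\sqrt{x(1-x)})$ be the arcsine law, and put
\begin{equation}
w(\vr d)=\prod_i d_i^{\frac{r-t}{2}}(1-d_i)^{\frac{n-r-t}{2}}\prod_{i<j}|d_i-d_j| .
\end{equation}
If $\mt Y$ is fixed and the column space of $\mt X$ is uniformly distributed, then $\vr d$, in random order, has density $w/\zeta$ with respect to $\alpha^{\otimes t}$ \cite[Thm.~3.3.4]{Mu}. By Selberg's integral,
\begin{equation}\label{eq:selberg}
\zeta=\pi^{-t}\prod_{j=0}^{t-1}\frac{\Gamma(\frac{r-j}{2})\,\Gamma(\frac{n-r-j}{2})\,\Gamma(\frac{j+3}{2})}{\Gamma(\frac{n-j}{2})\,\Gamma(\frac32)} .
\end{equation}
The rate function measures how unlikely the observed angles are for an unrelated codeword:
\begin{equation}\label{eq:Rfree}
\Rf=\frac1n\log\frac{\zeta}{w(\vr d)}
=\Big(1-\frac{t+r}{n}\Big)\Remp-\frac{r-t}{2n}\sum_i\log d_i-\frac1n\sum_{i<j}\log|d_i-d_j|+\frac{\log\zeta}{n}.
\end{equation}
It equals $+\infty$ where $w=0$. It has the following properties.
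\begin{enumerate}
\item \textbf{Invariance:} $\Rf$ depends only on the two column spaces.

\item \textbf{Dependence on the channel:} For a unitary input to (\ref{eq:channel}), the law of $\mt P_Y$ depends on $(\mt H,\Sigma)$ only through $\Omega$. The law of $\vr d$ depends only on the eigenvalues of $\Omega$.

\textit{Proof:} $\mt Y\Sigma^{-1/2}=\Phi\mt J+\mt Z$ with $\mt J\mt J^T=n\Omega$. This determines $\mt J$ up to an orthogonal factor on the right, which does not affect the law of $\mt P_Y$. For the second claim, rotate $\mathbb R^t$ and $\mathbb R^n$.

\item \textbf{Large arrays:} Let
\begin{equation}\label{eq:regime}
t/n\to\tau,\qquad r/n\to\beta,\qquad 0<\tau\le\beta<1-\tau .
\end{equation}
Then $\Rf/n$ is the discrete form of the following functional of a law $\mu$ on $[0,1]$:
\begin{equation}\label{eq:FI}
\FI(\mu)=-\frac{\tau^2}{2}\iint\log|x-y|\,d\mu\,d\mu-\frac{\tau}{2}\int\big[(\beta-\tau)\log x+(1-\tau-\beta)\log(1-x)\big]d\mu+c_{\tau,\beta}.
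\end{equation}
Here, by Stirling's formula and with $\phi(x)=x\log x$,
\[
c_{\tau,\beta}=\lim n^{-2}\log\zeta=\frac12\int_0^\tau\big[\phi(\beta-x)+\phi(1-\beta-x)+\phi(x)-\phi(1-x)\big]dx .
\]
This functional is due to Hiai and Petz \cite{HP}. Up to the factor $\frac12$ for real matrices, it is the microstate form of Voiculescu's free mutual information \cite{Vo} of two projections, and we use that name for it.
\end{enumerate}

We say that the law of $\Omega$ is of \textit{Rayleigh type} if
\begin{equation}\label{eq:rtype}
\Omega\eqd\tfrac1n\Psi^{1/2}\mt N\mt N^T\Psi^{1/2},
\end{equation}
where $\mt N$ is a $t\times r$ standard Gaussian matrix and $\Psi$ is an independent random positive semidefinite matrix.

To see which models this covers we need two elementary facts. Call a random positive semidefinite matrix \textit{isotropic} if its law is invariant under orthogonal conjugation. If $\mt M$ is isotropic and $\mt A$ is square, the law of $\mt A\mt M\mt A^T$ depends on $\mt A$ only through $\mt A\mt A^T$, by the polar decomposition. If $\mt M_1,\mt M_2$ are isotropic and independent, then
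\begin{equation}\label{eq:commute}
\mt M_1^{1/2}\mt M_2\mt M_1^{1/2}\eqd\mt M_2^{1/2}\mt M_1\mt M_2^{1/2},
\end{equation}
since both sides are isotropic and have the same eigenvalues.

Now take the Kronecker model $\mt H=n^{-1/2}\mt A^{1/2}\mt N\mt B^{1/2}$ with any fixed $\Sigma$, and put $\mt M=\mt B^{1/2}\Sigma^{-1}\mt B^{1/2}$. Write $\mt N=(\mt N\mt N^T)^{1/2}\mt U^T$, where $\mt U$ is a uniform $r\times t$ frame independent of $\mt N\mt N^T$. Applying (\ref{eq:commute}) to $\mt N\mt N^T$ and $\mt U^T\mt M\mt U$ gives (\ref{eq:rtype}) with $\Psi=\mt A^{1/2}\mt U^T\mt M\mt U\mt A^{1/2}$. So all these models are of Rayleigh type, with $\|\Psi\|\le\|\mt A\|\,\|\mt M\|$.

\section{The main results}\label{sec:main}
\begin{theorem}[Achievability]\label{thm:ach}
Draw $M$ independent codewords with uniformly distributed column spaces of dimension $t$, for example Gaussian codewords as in \cite{LF10} or uniform unitary ones. For every message, given the input $\mt X$ and the output $\mt Y$, the decoder that maximizes $\Rf$ errs with probability at most $M\exp(-n\Rf(\mt X,\mt Y))$.
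\end{theorem}

Indeed, any other codeword $\mt X'$ satisfies $E\exp(n\Rf(\mt X',\mt Y))=\int d\alpha^{\otimes t}=1$. Markov's inequality and the union bound complete the proof, as in \cite{LF10,LF12}. \endofproof

A \textit{random Gaussian channel} is (\ref{eq:channel}) with $(\mt H,\Sigma)$ drawn once, independently of the message, the common randomness and the noise. The decoder may know its law. The error probability $P_e$ is averaged over a uniform message and all other randomness.

\begin{theorem}[Subspace decoding is exactly minimax]\label{thm:minimax}
Let $\mathcal P$ be a law of Rayleigh type and let $\epsilon>0$. There are a random Gaussian channel with $\Omega\sim\mathcal P$ and a randomized map $S$ such that, for every unitary input, the laws of $\mt Y$ and $S(\mt P_Y)$ are within $\epsilon$ in total variation.

Consequently, for every unitary code, the smallest $P_e$ that a decoder can guarantee over all random Gaussian channels with $\Omega\sim\mathcal P$ is that of the maximum likelihood decoder which observes only $\mt P_Y$.
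\end{theorem}

For a unitary input and a fixed or random $\Omega$, let $F(x)=\Pr\{n\Rf\le x\}$. By Property 2, $F$ depends only on the law of the eigenvalues of $\Omega$. On every channel with that eigenvalue law, the unitary code of Theorem~\ref{thm:ach} has
\begin{equation}
P_e\le F\big(\log M+\log\tfrac1\epsilon\big)+\epsilon .
\end{equation}

\begin{theorem}[Converse]\label{thm:conv}
Let $0<\epsilon<1$, and consider either of the following cases.
\begin{enumerate}
\item[(i)] $\Omega$ is of Rayleigh type with $\|\Psi\|\le\psi$ almost surely, and $\Delta=t\log(5n\sqrt{1+\psi})+\log\frac1\epsilon$.
\item[(ii)] $\Omega$ is any fixed SNR matrix with $\|\Omega\|\le s$, and $\Delta=c\,t^2\log\frac{n(1+s)}{\epsilon}$, where $c$ is an absolute constant.
\end{enumerate}
There is a random Gaussian channel, whose SNR matrix has the same eigenvalue law as $\Omega$, on which every unitary code with $M$ messages and every decoder satisfy
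\begin{equation}
P_e\ge F(\log M-\Delta)-3\epsilon .
\end{equation}
\end{theorem}

For large arrays, let $\nu$ be a compactly supported law on $[0,\infty)$. A sequence of channels (\ref{eq:channel}) \textit{has spectrum} $\nu$ if the empirical eigenvalue distribution of $\Omega$ converges weakly to $\nu$. The empirical distribution of $\vr d$ then converges in probability to a law $\mu_\nu$, described in Section~\ref{sec:large}. We call $\nu$ a \textit{Rayleigh spectrum} if it is the limit in probability of the empirical eigenvalue distributions of matrices (\ref{eq:rtype}) with $\|\Psi\|$ bounded by a constant.

Let $C(\nu)$ be the supremum of all $\rho$ for which some unitary codes, with common randomness and $M\ge e^{\rho n^2}$, have $P_e\to0$ on every sequence with spectrum $\nu$.

\begin{theorem}[Large arrays]\label{thm:large}
Assume (\ref{eq:regime}).
\begin{enumerate}
\item[(a)] For every $\nu$, the unitary code of Theorem~\ref{thm:ach} achieves every $\rho<\FI(\mu_\nu)$.
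\item[(b)] For every Rayleigh spectrum, $C(\nu)=\FI(\mu_\nu)$. For any unitary codes with a larger $\rho$, there is a sequence of channels with spectrum $\nu$ on which $P_e\to1$.
\item[(c)] For the i.i.d.\ spectrum, $\Psi=\sigma\mt I$, with $h_b$ the binary entropy,
\begin{equation}\label{eq:closed}
C(\nu)=\frac12\max_{0\le a\le\tau}\Big\{(a-\tau\beta)\log(1+\sigma)+\tau h_b\Big(\frac a\tau\Big)+(1-\tau)h_b\Big(\frac{\beta-a}{1-\tau}\Big)-h_b(\beta)\Big\}.
\end{equation}
\item[(d)] If $t=r$ and $\nu$ is a point mass at $s>0$, then $C(\nu)>\FI(\mu_\nu)$.
\end{enumerate}
\end{theorem}

The converses rest on three lemmas. Given a random $t\times r$ matrix $\mt J$ independent of $\mt Z$, consider the QR decomposition
\begin{equation}\label{eq:QR}
\Phi\mt J+\mt Z=\mt Q\mt T .
\end{equation}
Here $\mt Q$ is an $n\times r$ frame, and $\mt T$ lies in the group $\mathcal T$ of upper triangular matrices with positive diagonal. Densities of $\mt Q$ are taken with respect to the uniform law $d\mt Q$.

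\begin{lemma}\label{lem:key}
Let $\Psi$ be a fixed positive semidefinite matrix and $\mt C=\Psi(\mt I+\Psi)^{-1}$. There is a random $\mt J$, whose law is measurable in $\Psi$, such that $\mt J\mt J^T\eqd\Psi^{1/2}\mt N\mt N^T\Psi^{1/2}$ and, for every frame $\Phi$, the density of $\mt Q$ is
\begin{equation}\label{eq:ell}
\ell_{\mt C}(\mt D)=|\mt I-\mt C|^{r/2}\,|\mt I-\mt C\mt D|^{-n/2},\qquad\mt D=\Phi^T\mt Q\mt Q^T\Phi .
\end{equation}
\end{lemma}

As a density of the subspace, (\ref{eq:ell}) is the known angular Gaussian density \cite{Ch}. The content of the lemma is that the ordered basis $\mt Q$ can be made uniform within that subspace.

\begin{lemma}\label{lem:smooth}
Let $\Psi$ be isotropic with $\|\Psi\|\le\psi$, and let $\ell(\vr d)=E\,\ell_{\mt C}(\mt D)$, which is a symmetric function of the eigenvalues of $\mt D$. For all $\vr d,\vr d'\in[0,1]^t$,
\begin{align}
\log\ell(\vr d)&\le n\Rf(\vr d)+t\log(5n\sqrt{1+\psi}),\label{eq:dominate}\\
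|\log\ell(\vr d)-\log\ell(\vr d')|&\le\frac{n\psi}{2}\sum_i|d_i-d_i'| .\label{eq:lip}
\end{align}
\end{lemma}

The third lemma is the usual Hunt--Stein argument for $\mathcal T$.

\begin{lemma}\label{lem:hide}
For every random $\mt J$ and $\epsilon>0$ there is an independent random $\mt G\in\mathcal T$ such that, for every $\Phi$, the laws of $(\Phi\mt J+\mt Z)\mt G$ and $\mt Q\mt G$ are within $\epsilon$ in total variation.
\end{lemma}

\textit{Proof:} The law of $\mt T$ does not depend on $\Phi$. Choose a compact subset of $\mathcal T$ containing $\mt T$ with probability at least $1-\epsilon/2$. The group $\mathcal T$ is solvable, hence amenable. By Reiter's condition \cite{BM}, there is a random $\mt G$ such that $\mt T_0\mt G$ and $\mt G$ are within $\epsilon/2$ in total variation for every $\mt T_0$ in this compact set. Now condition on $(\mt Q,\mt T)$. \endofproof

The output $(\Phi\mt J+\mt Z)\mt G$ is that of the random Gaussian channel
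\begin{equation}\label{eq:worst}
\mt H=\mt J\mt G/\sqrt n,\qquad\Sigma=\mt G^T\mt G,\qquad\Omega=\mt J\mt J^T/n .
\end{equation}

\textit{Proof of Theorem~\ref{thm:minimax}:} Draw $\Psi$, then $\mt J$ from Lemma~\ref{lem:key}, and use the channel (\ref{eq:worst}). Then $\Omega\sim\mathcal P$. The density of $\mt Q$ depends only on $\mt Q\mt Q^T=\mt P_Y$, so given $\mt P_Y$ the frame $\mt Q$ is a uniform orthonormal basis of the column space. Let $S$ draw such a basis and multiply it by an independent copy of $\mt G$. Lemma~\ref{lem:hide} gives the first claim.

On this channel, any decoder can therefore be simulated from $\mt P_Y$ at a cost of at most $\epsilon$ in $P_e$. By Property 2, a decoder that sees only $\mt P_Y$ has the same $P_e$ on all channels with $\Omega\sim\mathcal P$. Letting $\epsilon\to0$ gives the second claim. \endofproof

\textit{Proof of Theorem~\ref{thm:conv}:} Suppose $\mt J$ is such that, for every $\Phi$ and every $[0,1]$-valued $f$,
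\begin{equation}\label{eq:dom}
Ef(\mt Q)\le K\int f(\mt Q)\,\ell(\vr d)\,d\mt Q+\epsilon ,
\end{equation}
with $\ell$ as in Lemma~\ref{lem:smooth}. Use the channel (\ref{eq:worst}) and condition on the common randomness. By Lemma~\ref{lem:hide}, at a cost of $\epsilon$ we may assume that the decoder outputs $m$ with a probability $f_m(\mt Q)$, where $\sum_mf_m\le1$. Let $\mathcal D$ be any symmetric set on which $\ell\le e^x$. Apply (\ref{eq:dom}) to $f_m1\{\vr d\in\mathcal D\}$ for the $m$-th codeword, and average over $m$. This gives
\begin{equation}\label{eq:meta}
1-P_e\le\Pr\{\vr d\notin\mathcal D\}+Ke^x/M+2\epsilon .
\end{equation}
Take $\mathcal D=\{n\Rf\le\log M-\Delta\}$. By (\ref{eq:dominate}), the required bound follows whenever
\begin{equation}\label{eq:Delta}
\Delta\ge t\log(5n\sqrt{1+\psi})+\log(K/\epsilon).
\end{equation}

In case (i), conjugate $\Psi$ by an independent uniform orthogonal matrix. This does not change the eigenvalue law of $\Omega$, and Lemma~\ref{lem:key} gives (\ref{eq:dom}) with $K=1$.

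In case (ii) we condition this construction on $\mt J\mt J^T$ being close to $n\Omega$. By Bartlett's decomposition \cite[Thm.~3.2.14]{Mu}, $\mt N\mt N^T=\mt L\mt L^T$ with $\mt L$ lower triangular and with independent entries $L_{ii}\sim\chi_{r-i+1}$, $L_{ij}\sim\mathcal N(0,1)$. Put
\[
\mt L_0=\mathrm{diag}(\sqrt{r-i+1}),\qquad\mt A=(n\Omega)^{1/2}\mt L_0^{-1},\qquad\eta=\frac{\epsilon}{t\sqrt{n(1+s)}} .
\]
Take $\mt J$ from Lemma~\ref{lem:key} with $\Psi=\mt A\mt A^T$, so that $\|\Psi\|\le ns$. Couple it with $\mt L$ so that $\mt J\mt J^T=\mt A\mt L\mt L^T\mt A^T$. Then $\mt J=\mt A\mt L\mt V^T$ for an $r\times t$ frame $\mt V$. The matrix $\mt J'=\mt A\mt L_0\mt V^T$ satisfies $\mt J'\mt J'^T=n\Omega$.

Let $\mathcal E$ be the event that all entries of $\mt L-\mt L_0$ lie in $[0,\eta]$. The $\chi_k$ density on $[\sqrt k,\sqrt k+1]$ and the normal density on $[0,1]$ exceed an absolute constant $c_0>0$. Hence $\Pr(\mathcal E)\ge(c_0\eta)^{t^2}$. On $\mathcal E$ we have $\|\mt J-\mt J'\|_F\le\sqrt{ns}\,t\eta\le\epsilon$, so replacing $\mt J$ by $\mt J'$ changes the conditional law of (\ref{eq:QR}) by at most $\epsilon$ in total variation.

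Let $\mt O$ be an independent uniform orthogonal matrix. Under $\mt O\mt J$ the density of $\mt Q$ is the function $\ell$ associated with $\mt O\Psi\mt O^T$. Therefore $\mt O\mt J'$, conditioned on $\mathcal E$, satisfies (\ref{eq:dom}) with $K=(c_0\eta)^{-t^2}$ and $\psi=ns$. Its SNR matrix has exactly the eigenvalues of $\Omega$, and (\ref{eq:Delta}) holds for a suitable absolute constant $c$. \endofproof

\section{Proof of Lemma 1}\label{sec:key}
We first compute the density of $\mt Q$ for a fixed $\mt J$ with columns $\vr h_1,\dots,\vr h_r$. When $\mt J=0$, the frame $\mt Q$ is uniform and independent of $\mt T$. The entries of $\mt T$ are then independent, with $T_{jj}\sim\chi_{n-j+1}$ and $T_{ji}\sim\mathcal N(0,1)$ for $j<i$. Let $\vr v_j$ be the $j$-th column of $\Phi^T\mt Q$. The likelihood ratio of $\mt J$ against $0$ is
\[
\exp\Big(-\tfrac12\|\mt J\|_F^2+\sum_{j\le i}T_{ji}\,\vr v_j^T\vr h_i\Big).
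\]
Averaging over $\mt T$, the density of $\mt Q$ is
\begin{equation}\label{eq:kernel}
e^{-\|\mt J\|_F^2/2}\prod_{j=1}^rk_j,\qquad
k_j=\exp\Big(\tfrac12\sum_{i>j}(\vr v_j^T\vr h_i)^2\Big)\,E_\chi\exp\big(\chi_{n-j+1}\vr v_j^T\vr h_j\big).
\end{equation}
We need an average of (\ref{eq:kernel}) that depends on the $\vr v_j$ only through $\mt D=\sum_j\vr v_j\vr v_j^T$. The idea is to split a matrix $\Theta$ among the columns of $\mt J$, starting from the last, so that each $k_j$ has the same conditional mean as a function of $\vr v_j$.

For $n-r+1\le m\le n$, let $\vr u_m\in\mathbb R^t$ be the first $t$ coordinates of a uniform unit vector in $\mathbb R^m$. These are defined because $n-r\ge t$, and we take them independent. Given a positive semidefinite $\Theta$, set $\Theta_r=\Theta$ and, for $j=r,r-1,\dots,1$,
\begin{equation}\label{eq:split}
\vr h_j=\Theta_j^{1/2}\vr u_{n-j+1},\qquad\Theta_{j-1}=\Theta_j-\vr h_j\vr h_j^T .
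\end{equation}
Each $\Theta_j$ is positive semidefinite since $\|\vr u_m\|\le1$, and $\sum_{i>j}\vr h_i\vr h_i^T=\Theta-\Theta_j$. The product of $\vr u_m$ and an independent $\chi_m$ is standard Gaussian. Thus
\[
E[k_j\mid\Theta,\vr h_{j+1},\dots,\vr h_r]
=e^{\frac12\vr v_j^T(\Theta-\Theta_j)\vr v_j}\,e^{\frac12\vr v_j^T\Theta_j\vr v_j}
=e^{\frac12\vr v_j^T\Theta\vr v_j}.
\]
The factor $k_j$ depends only on $\vr h_j,\dots,\vr h_r$. Integrating out $\vr h_1$, then $\vr h_2$, and so on, we obtain
\begin{equation}
E\Big[\prod_jk_j\Bigm|\Theta\Big]=\exp\big(\tfrac12\tr(\Theta\mt D)\big).
\end{equation}
Let $\vr g_1,\dots,\vr g_n$ be i.i.d.\ $\mathcal N(0,\mt C)$ and $\mt S_m=\sum_{l\le m}\vr g_l\vr g_l^T$. Choose $\Theta\eqd\mt S_n$, independent of the $\vr u_m$. Since $\|\mt C\|<1$ and $\|\mt D\|\le1$,
\begin{equation}\label{eq:mean}
E\prod_jk_j=|\mt I-\mt C\mt D|^{-n/2}.
\end{equation}

Next we find the law of $\mt J\mt J^T=\Theta-\Theta_0$. Consider the Markov kernels
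\[
\mathcal K_m:\ \Theta\mapsto\Theta^{1/2}\mt M_m\Theta^{1/2},\qquad\mt M_m=\mt I-\vr u_m\vr u_m^T .
\]
The $\mt M_m$ are isotropic. Hence $\mathcal K_a$ followed by $\mathcal K_b$ produces the law of $\Theta^{1/2}\mt M_a^{1/2}\mt M_b\mt M_a^{1/2}\Theta^{1/2}$, and by (\ref{eq:commute}) the kernels commute. The recursion (\ref{eq:split}) applies $\mathcal K_{n-r+1},\dots,\mathcal K_n$ in this order, so reversing the order leaves the joint law of $(\Theta,\Theta_0)$ unchanged.

The reversed chain is $\mt S_n,\mt S_{n-1},\dots,\mt S_{n-r}$. Indeed, given $\mt S_m,\dots,\mt S_n$, rotation invariance shows that $[\vr g_1,\dots,\vr g_m]$ is distributed as $\mt S_m^{1/2}\mt V^T$ with $\mt V$ a uniform $m\times t$ frame. So $\vr g_m$ is conditionally distributed as $\mt S_m^{1/2}\vr u_m$, and $\mt S_{m-1}$ is obtained by applying $\mathcal K_m$. Therefore
\begin{equation}\label{eq:wishart}
\mt J\mt J^T\eqd\mt S_n-\mt S_{n-r}\eqd\mt S_r .
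\end{equation}

Finally, multiply the law of $\mt J$ by the weight $|\mt I-\mt C|^{r/2}e^{\|\mt J\|_F^2/2}$. By (\ref{eq:wishart}) the result is a probability law. The weight depends only on $\mt J\mt J^T$, and weighting $\mathcal N(0,\mt C)$ by $e^{\|\vr g\|^2/2}$ turns it into $\mathcal N(0,\mt C(\mt I-\mt C)^{-1})=\mathcal N(0,\Psi)$. So under the new law $\mt J\mt J^T\eqd\Psi^{1/2}\mt N\mt N^T\Psi^{1/2}$. The weight also cancels the first factor of (\ref{eq:kernel}), and (\ref{eq:mean}) gives (\ref{eq:ell}). \endofproof

\section{Proof of Lemma 2}\label{sec:smooth}
Fix $\mt C$, take $\mt D=\mathrm{diag}(\vr d)$, and vary one coordinate $x=d_i$. The determinant $|\mt I-\mt C^{1/2}\mt D\mt C^{1/2}|$ is affine in $x$, so it is a positive multiple of $1-bx$. Let $\mt D_1$ be the value of $\mt D$ at $x=1$. The rank one determinant formula gives
\[
\frac1{1-b}=1+\vr e_i^T\mt C^{1/2}(\mt I-\mt C^{1/2}\mt D_1\mt C^{1/2})^{-1}\mt C^{1/2}\vr e_i\in[1,1+\psi].
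\]
Hence $0\le\partial_x\log\ell_{\mt C}\le\frac n2\frac{b}{1-b}\le\frac{n\psi}{2}$. Bounds on ratios of values survive averaging over $\mt C$, which proves (\ref{eq:lip}).

For (\ref{eq:dominate}) we use an inequality of Nikolskii type. Suppose $g\ge0$ on $[0,1]$ and $g^2$ is a polynomial of degree at most $n$. Under $x=(1-\cos\theta)/2$, the law $\alpha$ corresponds to a uniform $\theta$, and $g^2$ becomes a trigonometric polynomial of degree at most $n$. By Bernstein's inequality its derivative is bounded by $n\max g^2$. So within $1/n$ of a maximizer $\theta_0$ we have $g\ge(1-n|\theta-\theta_0|)^{1/2}\max g$. Integration gives
\begin{equation}\label{eq:nik}
\max g\le\tfrac{3\pi}{2}n\int g\,d\alpha\le5n\int g\,d\alpha .
\end{equation}

In the coordinate $x$, $w^2$ is a polynomial of degree $n-2$, and $f=\ell_{\mt C}w$ is a multiple of $w(1-bx)^{-n/2}$. The substitution $y=(1-b)x/(1-bx)$ maps $[0,1]$ onto itself and turns $f^2$ into a polynomial in $y$ of degree at most $n$. Moreover,
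\[
\alpha(dy)=\frac{\sqrt{1-b}}{1-bx}\,\alpha(dx)\le\sqrt{1+\psi}\,\alpha(dx).
\]
So (\ref{eq:nik}) yields $\max_xf\le5n\sqrt{1+\psi}\int f\,\alpha(dx)$. Apply this to each coordinate in turn, and then average over $\mt C$:
\[
\ell(\vr d)w(\vr d)\le(5n\sqrt{1+\psi})^t\int\ell w\,d\alpha^{\otimes t}.
\]
The last integral equals $\zeta\int\ell\,d\mt Q=\zeta$, which proves (\ref{eq:dominate}). \endofproof

\section{Proof of Theorem 4}\label{sec:large}
We use two known results.

The first is due to Dozier and Silverstein \cite{DS}. Let $\mt J$ be $k\times m$ with $k/m\to\kappa>0$, let the spectrum of $\mt J\mt J^T/m$ converge to $\nu'$, and let $\mt Z$ be standard Gaussian. Then the spectrum of $(\mt J+\mt Z)(\mt J+\mt Z)^T/m$ converges almost surely to a law determined by $\nu'$ and $\kappa$. Its Stieltjes transform $g(z)$, the mean of $(x-z)^{-1}$, satisfies
\begin{equation}\label{eq:DS}
g=\int\frac{d\nu'(x)}{x/(1+\kappa g)-(1+\kappa g)z+1-\kappa},\qquad\mathrm{Im}\,z>0 .
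\end{equation}

The second is concentration on the rotation group \cite[Ch.~5]{Me}. If $f$ is $L$-Lipschitz on $SO(m)$ in the Frobenius norm and $m\ge3$, then for an absolute constant $c_1$,
\begin{equation}\label{eq:conc}
E\exp(\lambda(f-Ef))\le\exp(c_1\lambda^2L^2/m).
\end{equation}

\textit{The limit $\mu_\nu$.} Choose coordinates in which $\Phi^T=[\mt I\ 0]$, and split $\Phi\mt J+\mt Z$ into its first $t$ rows $\mt Y_1$ and the remaining rows $\mt Z_2$. Then $\mt D(\mt I-\mt D)^{-1}=\mt Y_1(\mt Z_2^T\mt Z_2)^{-1}\mt Y_1^T$. By \cite[Thm.~3.2.11]{Mu}, its eigenvalues are distributed as those of $\mt Y_1\mt Y_1^T\mt W^{-1}$, where $\mt W$ is an independent $t\times t$ standard Wishart matrix with $n-r$ degrees of freedom.

The spectrum of $\mt Y_1\mt Y_1^T/n$ converges by \cite{DS}. That of $\mt W/n$ converges to a Marchenko--Pastur law, and its smallest eigenvalue stays away from zero. A change of rank $o(n)$ makes $\|\Omega\|$ bounded without affecting any limit. Since $\mt W$ is isotropic, the two factors are asymptotically free \cite{CS}. Thus $\mu_\nu$ exists. It is the image under $x\mapsto x/(1+x)$ of the free multiplicative convolution of the limits for $\mt Y_1\mt Y_1^T/n$ and $n\mt W^{-1}$.

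\textit{Part (a).} In (\ref{eq:Rfree}), each of $-\log d_i$, $-\log(1-d_i)$ and $-\log|d_i-d_j|$ is nonnegative and has a nonnegative coefficient. Truncating them at a level $L$ makes them bounded and continuous. Adding the terms with $i=j$ then changes $n\Rf$ by $O(nL)$. Let $n\to\infty$ and then $L\to\infty$. We get $\Pr\{\Rf/n>\rho'\}\to1$ for every $\rho'<\FI(\mu_\nu)$, and Theorem~\ref{thm:ach} gives the claim.

\textit{Part (b).} We may assume $\FI(\mu_\nu)<\infty$. Use the random channel of Theorem~\ref{thm:conv}(i) with $\epsilon=1/n$. The spectrum of $\Omega$ tends to $\nu$ in probability, so the empirical distribution of $\vr d$ tends to $\mu_\nu$ in probability.

Fix $0<\eta<1$ and put $d_i'=\eta+(1-\eta)\xi_i$, where the $\xi_i$ are i.i.d.\ with law $\mu_\nu$, independent of $\vr d$. Sort both vectors. By Lemma~\ref{lem:smooth},
\[
\log\ell(\vr d)\le E_\xi\big[n\Rf(\vr d')\big]+t\log(5n\sqrt{1+\psi})+\frac{n\psi}{2}E_\xi\sum_i|d_i-d_i'| .
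\]
The last expectation is at most $t(\eta+o(1))$, in probability, because $\vr d$ and $(\xi_i)$ have the same limiting distribution on $[0,1]$. Also $d_i'\ge\max(\eta,\xi_i)$, while $1-d_i'$ and $|d_i'-d_j'|$ are $1-\eta$ times the corresponding quantities for $\xi$. Hence
\[
\limsup n^{-2}E_\xi[n\Rf(\vr d')]\le\FI(\mu_\nu)-\log(1-\eta).
\]
Since $\eta$ is arbitrary,
\begin{equation}\label{eq:upper}
\Pr\{\log\ell(\vr d)>\rho'n^2\}\to0\qquad\text{for every }\rho'>\FI(\mu_\nu).
\end{equation}
Given $\rho>\FI(\mu_\nu)$, choose $\rho'$ between them. Apply (\ref{eq:meta}) with $K=1$ and $\mathcal D=\{\log\ell\le\rho'n^2\}$. The probability of correct decoding, averaged over the random channel, tends to zero. For some $\delta_n\to0$, the spectrum of $\Omega$ is within L\'evy distance $\delta_n$ of $\nu$ with probability tending to one. We can therefore select a realization for each $n$, so that the sequence has spectrum $\nu$ and $P_e\to1$.

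\textit{Part (c).} We first compute $E\log\ell_{\mt C}(\mt D)$ for any fixed $\Psi$. By Property 2 we may take $\mt J$ with i.i.d.\ $\mathcal N(0,\Psi)$ columns. Then $\Phi\mt J+\mt Z=\mt K^{1/2}\mt Z'$, where $\mt Z'$ is standard Gaussian, $\mt K=\mt I+\Phi\Psi\Phi^T$ and $\mt K^{-1}=\mt I-\Phi\mt C\Phi^T$. Let $\mt U$ be the uniform $n\times r$ frame in the QR decomposition of $\mt Z'$. Then
\[
|\mt I-\mt C\mt D|=|\mt Q^T\mt K^{-1}\mt Q|=\frac{|\mt Z'^T\mt Z'|}{|\mt Z'^T\mt K\mt Z'|}=\frac1{|\mt U^T\mt K\mt U|},
\]
and therefore
\begin{equation}\label{eq:exact}
E\log\ell_{\mt C}(\mt D)=\frac n2E\log|\mt U^T\mt K\mt U|-\frac r2\log|\mt I+\Psi| .
\end{equation}

For $\Psi=\sigma\mt I$, $n^{-2}\log\ell$ is a bounded continuous linear statistic of $\vr d$. It converges in probability and in mean to a constant $c^*$. By (\ref{eq:upper}) we have $c^*\le\FI(\mu_\nu)$, and (\ref{eq:meta}) gives $C(\nu)\le c^*$. With part (a), this shows $C(\nu)=c^*$.

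The function $\log|\mt U^T\mt K\mt U|$ is $2(1+\sigma)\sqrt r$-Lipschitz in $\mt U$. By (\ref{eq:conc}) and Jensen's inequality, its mean is $\log E|\mt U^T\mt K\mt U|+O(1)$. Diagonalize $\mt K$ and apply the Cauchy--Binet formula. Each squared $r\times r$ minor of $\mt U$ has mean $1/\binom nr$, so
\[
E|\mt U^T\mt K\mt U|=\binom nr^{-1}\sum_{k=0}^t\binom tk\binom{n-t}{r-k}(1+\sigma)^k .
\]
Stirling's formula with $k=an$, substituted in (\ref{eq:exact}), gives (\ref{eq:closed}).

\textit{Part (d).} Let $\mt P_k$ project on the span of the first $k$ columns of $\mt Y$. Put
\[
e_k=\frac1k\tr\big((\mt I-\mt P_X)\mt P_k\big),\qquad\Xi=k_0(e_r-e_{k_0}),\qquad k_0=\lfloor r/2\rfloor .
\]
Fix a full rank $\mt Y$ with QR frame $\mt Q$, and let $\mt X$ be an unrelated codeword. Given $\vr d$, the matrix $\mt B=\mt Q^T\mt P_X\mt Q$ is distributed as $\mt O\,\mathrm{diag}(\vr d)\mt O^T$ with $\mt O$ uniform on $SO(r)$. Now $\Xi=\sum_{j\le k_0}B_{jj}-\frac{k_0}{r}\tr\,\mt B$ has conditional mean zero and is $2\sqrt r$-Lipschitz in $\mt O$. By (\ref{eq:conc}), the rate function defined by
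\begin{equation}\label{eq:better}
nR'=n\Rf+\lambda\Xi-4c_1\lambda^2
\end{equation}
satisfies $Ee^{nR'}\le1$. So Theorem~\ref{thm:ach} holds for $R'$ as well.

We now evaluate $\Xi$ for the transmitted codeword, on any sequence with spectrum $\nu$. Write $\Sigma=\mt G^T\mt G$ with $\mt G\in\mathcal T$, so that $\mt Y\eqd(\Phi\mt J+\mt Z)\mt G$. The factor $\mt G$ does not change $\mt P_k$ and may be dropped. Since $\mt J$ is square, the spectrum of $\mt J^T\mt J/n$ tends to the point mass at $s$. By interlacing, so does the spectrum of its leading $k\times k$ block when $k/n\to\kappa\in(0,\tau]$.

Take $\Phi^T=[\mt I\ 0]$, and consider the first $k$ columns of $\Phi\mt J+\mt Z$. For $l>t$, the $l$-th row $\vr z_l^T$ is pure noise. Let $\mt S_{(l)}$ be the sum of the outer products of the other rows. Then
\[
(\mt P_k)_{ll}=\frac{q_l}{1+q_l},\qquad q_l=\vr z_l^T\mt S_{(l)}^{-1}\vr z_l .
\]
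The matrix $\mt S_{(l)}$ dominates a Wishart matrix with $n-t-1$ degrees of freedom, and $\kappa<1-\tau$. So its smallest eigenvalue is at least a constant times $n$, with probability tending to one. It follows that the conditional variance of $q_l$ tends to zero, and that $q_l\to q=\kappa g(0)$ in probability. Letting $z\to0$ in (\ref{eq:DS}) gives $\kappa=q\big(s/(1+q)+1-\kappa\big)$. In terms of $p=q/(1+q)$ this reads
\[
p+sp(1-p)=\kappa .
\]
This equation has a unique root $p(\kappa)\in(0,1)$, which increases strictly with $\kappa$. The entries $(\mt P_k)_{ll}$, $l>t$, are bounded and identically distributed, so
\[
e_k=\frac1k\sum_{l>t}(\mt P_k)_{ll}\to\frac{(1-\tau)p(\kappa)}{\kappa}=\frac{1-\tau}{1+s(1-p(\kappa))}
\]
in probability. The limit increases strictly with $\kappa$. Hence $\Xi/n\to\xi$ for a constant $\xi>0$ that depends only on $s$ and $\tau$.

Choose $\lambda=n\xi/(8c_1)$ in (\ref{eq:better}). The argument of part (a) gives $C(\nu)\ge\FI(\mu_\nu)+\xi^2/(16c_1)$. Both sides are finite, because the known channel $\mt H=\sqrt s\,\mt I$, $\Sigma=\mt I$ gives $C(\nu)\le\frac\tau2\log(1+s)$. \endofproof

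\section{Comments and extensions}\label{sec:comments}
\textbf{The size of the loss:} In (\ref{eq:closed}) the SNR per receive antenna is $\tau\sigma$. For $\tau=\beta=\frac14$ at 10~dB, the formula gives about $0.52$ nats per transmit antenna per channel use. With a known channel, a white Gaussian input gives $0.94$. By Theorem~\ref{thm:large}, unitary codes cannot avoid this loss even when the channel is promised to be Gaussian with this spectrum.

\textbf{Block fading:} Fix $n,t,r$ and $\Psi$, and code over many blocks with a unitary input in each. Let the SNR matrices be i.i.d.\ with law (\ref{eq:rtype}). Let the gains and noise covariances be otherwise arbitrary, but independent of the message, the common randomness and the noise. Applying Theorem~\ref{thm:minimax} to each block, with $\epsilon$ divided by the number of blocks, reduces the problem to the memoryless channel from $\Phi$ to $\mt P_Y$. Every input gives the same divergence from the uniform output law, and the uniform input produces that law. The capacity is therefore exactly (\ref{eq:exact}), in nats per block.

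\textbf{The worst channel:} In (\ref{eq:worst}) it is $\Omega$ that has a Rayleigh type law. The gain $\mt H$ need not be Gaussian, and $\Sigma$ may be very ill conditioned. A receiver with prior bounds on $\Sigma$, or one that knows that $\mt H$ itself is i.i.d., is not covered by the converses.

\textbf{Other inputs:} A fixed nonsingular Gram matrix $\mt X^T\mt X=n\Lambda_x$ reduces to the unitary case by absorbing $\Lambda_x^{1/2}$ into $\mt H$. Theorem~\ref{thm:ach} also holds for Gaussian codebooks. The converses are not proved for them, or for a total power constraint, because the weight used at the end of Section~\ref{sec:key} depends on the Gram matrix.

\textbf{Other spectra:} Theorem~\ref{thm:large}(d) shows that part (b) needs some hypothesis on $\nu$. We do not know the value of $C(\nu)$ for a flat spectrum, or the full set of spectra for which it equals the free mutual information.

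\end{document}
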